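# Efficient Network Sharing without KKT Conditions: A Short Proof of the DeNUM Implementation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeNUM Mechanism of Zhang and Huang shares network resources among strategic agents whose utilities and constraints are private. Their main theorem states that, for a smooth convex problem with strictly concave utilities, compact local constraints, and Slater's condition, the induced game has a generalized Nash equilibrium and every equilibrium maximizes the network utility. Their proof invokes the Karush-Kuhn-Tucker (KKT) theorem for the designer and for each agent, and then matches the resulting systems. We give a short, self-contained proof that uses no derivatives and no duality, separation, or fixed-point theorem. Efficiency follows by adding one inequality per agent, and needs no convexity or regularity. For existence, we construct the prices one constraint at a time, each from a single ratio comparison. This part keeps convexity, continuity, compactness, and Slater's condition, and drops differentiability and strict concavity. The ideas are classical: they come from the first welfare theorem and the Hahn-Banach extension step.

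*Index Terms:* Mechanism design, network utility maximization, generalized Nash equilibrium, full implementation.

## I. Introduction

### A. Motivations

In a shared network, the party that coordinates the resources may know neither what they are worth to the agents nor what the agents are able to do. Zhang and Huang [1] addressed both difficulties with the Decomposable Network Utility Maximization (DeNUM) Mechanism. It divides each shared constraint into individual budgets, charges for them, and lets each agent act within her own budgets. Their main result [1, Theorem 1] says that, under convexity and regularity assumptions, a generalized Nash equilibrium (GNE) exists and every GNE is efficient.

The proof in [1, Appendix B-B] has three layers. It represents each local constraint by a smooth convex function, applies the KKT theorem to the global problem and to each agent's problem, and translates between the two systems of conditions in both directions. The hardest step, the existence of prices, is inside the cited KKT theorem. The argument also does not show which assumptions serve which conclusion. This leads to the following question.

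**Question.** *Can one prove the full theorem directly from the rules of the game, including the existence of prices?*

### B. Solution Approach and Contributions

We compare payoffs rather than derivatives. The contributions are as follows.

- *Efficiency by one summation.* Each agent can buy her share of any feasible allocation, and the resulting changes in payments add up to zero. Hence every GNE is efficient, for arbitrary utilities, influence functions, and local constraints.
- *Existence by one induction.* For a convex problem with continuous data, compact local constraints, and Slater's condition, we replace the constraints by prices one at a time. The only outside facts used are the existence of infima and the extreme value theorem.
- *Full coverage.* Our assumptions are implied by those of [1]. Mixed equalities and inequalities, redundant equalities, local constraints with empty interior, and constraints with a single agent are all allowed.

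Budget balance and, under the sign condition of [1], individual rationality follow in a few more lines. We do not treat the distributed algorithm or the dynamic mechanism of [1].

Section II discusses earlier work, and Section III gives an example. Sections IV and V state the problem, the mechanism, and the results. Section VI concludes, and the Appendix contains the complete proofs.

## II. Literature Review

### A. Nash Mechanisms for the NUM Problems

Hurwicz [2] implemented competitive allocations with price and quantity messages. Two devices in the DeNUM Mechanism go back to that work: an agent pays a price quoted by others, and disagreement on prices is penalized. For networks, Sharma and Teneketzis [3] and Sinha and Anastasopoulos [4] established the efficiency of equilibria through KKT conditions.

The closest work is [1], which contains the only earlier proof of this theorem that we know. We retain its observation that equilibrium prices agree and its choice of equilibrium messages, and we verify both here. Our summation is the quasi-linear case of the standard proof of the first welfare theorem [5].

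### B. Existence of Prices

Lemma 1 below is the classical multiplier rule for convex programs. It is usually proved by separating convex sets [6, Section 28]. Elementary proofs of differentiable multiplier rules use linear algebra [7] or a sequence of penalized problems [8].

Our proof applies the one-dimensional step from the proof of the Hahn-Banach theorem [9, Theorem 3.2] to each constraint in turn. Pairing points of opposite sign is also the idea of Fourier-Motzkin elimination, from which Basu, Martin, and Ryan [10] derived Slater's theorem by way of semi-infinite linear programming. Bartl [11] used induction on the constraints to prove Farkas' lemma. We claim neither the multiplier rule nor these techniques as new. Our contribution is the resulting proof of the implementation theorem, summarized in Table I.

**Table I. Ingredients of the two proofs**

| Ingredient | Proof in [1] | This paper |
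|---|---|---|
| Existence of prices | Cited KKT theorem | Proved by induction |
| Efficiency | Matching of KKT systems | One summation |
| Smooth description of local constraints | Used | Not used |
| Multipliers for agents' problems | Used | Not used |
| Gradients and complementary slackness | Used | Not used |

## III. An Example of Pricing without Derivatives

**Example 1.** Two agents choose rate pairs $(a_i,b_i)$ from the segment $\mathcal X_i=\{(r,r):0\le r\le1\}$. Their utilities are $U_i=2a_i-(a_i^2+b_i^2)/2$, and they share the constraint $a_1+a_2\le1$.

Write $a_i=b_i=r_i$. The optimum is $r_1=r_2=1/2$, and the utility lost at any other point is
$$
(1-r_1-r_2)+(r_1-\tfrac12)^2+(r_2-\tfrac12)^2 .
$$
The infimum of the loss per unit of unused capacity is $1$. The same expression shows that exceeding the capacity gains at most $1$ per unit. Thus the price $1$ supports the optimum. Our general construction repeats this calculation once per constraint.

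The example also shows a benefit of avoiding derivatives. It satisfies the assumptions of [1], whose proof writes $\mathcal X_i=\{f_i\le0\}$ with $f_i$ convex and continuously differentiable. Since $\mathcal X_i$ has empty interior, $f_i$ is nowhere negative, so $\nabla f_i=0$ on $\mathcal X_i$. The stationarity condition used in [1] then reads $(3/2,-1/2)=\lambda(1,0)$, which has no solution. That proof therefore needs an adjustment for such sets, for instance through normal cones. The proof below covers them directly.

## IV. The Network Utility Maximization Problem

### A. System Model

The model is that of [1]. There is a finite set $\mathcal I$ of agents and a set $\mathcal N=\{1,\dots,N\}$ of system constraints. Agent $i$ takes an action $x_i\in\mathcal X_i\subseteq\mathbb R^{L_i}$ and obtains a real utility $U_i(x_i)$.

Constraint $n$ involves a nonempty set $\mathcal I_n$ of agents, a real influence function $h_{i,n}$ for each $i\in\mathcal I_n$, a constant $c_n$, and a relation $\trianglelefteq_n$, which is either $\le$ or $=$. We write $\mathcal N_i=\{n:i\in\mathcal I_n\}$ and
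$$
\mathcal X=\prod_{i\in\mathcal I}\mathcal X_i,\qquad U(x)=\sum_{i\in\mathcal I}U_i(x_i),\qquad e_n(x)=\sum_{i\in\mathcal I_n}h_{i,n}(x_i)-c_n .
$$

### B. Network Utility Maximization Formulation

**Definition 1 (DeNUM Problem).** The designer seeks to solve
$$
\max_{x\in\mathcal X}\ U(x)\qquad\text{s.t.}\quad e_n(x)\trianglelefteq_n0,\quad\forall n\in\mathcal N. \tag{1}
$$

The following assumptions are imposed only where we mention them.

**Assumption 1 (Convexity and Compactness).** Each $\mathcal X_i$ is convex and compact. Each $U_i$ is continuous and concave. Each $h_{i,n}$ is continuous and convex, and is affine when constraint $n$ is an equality.

**Assumption 2 (Slater's Condition).** Some feasible $\tilde x$ satisfies every system inequality strictly and has each $\tilde x_i$ in the relative interior of $\mathcal X_i$.

Both follow from Assumptions 2 and 3 of [1]. The remaining hypothesis of [1, Theorem 1], monitorable influence, makes the budgets enforceable. As in [1], enforcement is built into the game below.

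### C. Desirable Mechanism Properties

We consider three properties of an equilibrium.

- (E1) *Efficiency:* its action profile solves (1).
- (E2) *Individual Rationality:* the payoff of each agent $i$ is at least $U_i(x_i)$ for every action $x_i$ available to her outside the mechanism. These are the $x_i\in\mathcal X_i$ with $h_{i,n}(x_i)\trianglelefteq_n0$ for all $n\in\mathcal N_i$.
- (E3) *Strong Budget Balance:* the taxes add up to zero.

## V. The DeNUM Mechanism

### A. DeNUM Mechanism and Its Induced Game

**Mechanism 1 (DeNUM [1]).**

- *Messages.* For each $n\in\mathcal N_i$, agent $i$ proposes a price $p_{i,n}\in\mathbb R$ and a budget $\tau_{i,n}\in\mathbb R$. Together these form her message $m_i$.
- *Budgets.* She is assigned
$$
t_{i,n}=\tau_{i,n}-\frac{\sum_{j\in\mathcal I_n}\tau_{j,n}-c_n}{|\mathcal I_n|}. \tag{2}
$$
- *Taxes.* Let $\omega_n(i)$ be the successor of $i$ in the cyclic order of $\mathcal I_n$. She pays
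$$
\Pi_i=\sum_{n\in\mathcal N_i}\left[p_{\omega_n(i),n}\Big(t_{i,n}-\frac{c_n}{|\mathcal I_n|}\Big)+\big(p_{i,n}-p_{\omega_n(i),n}\big)^2\right]. \tag{3}
$$

We say that $x_i\in\mathcal X_i$ *fits* budgets $s=(s_{j,n})$ if $h_{i,n}(x_i)\trianglelefteq_n s_{i,n}$ for all $n\in\mathcal N_i$. A profile $x$ fits $s$ if every $x_i$ does.

**DeNUM Game.** Agent $i$ chooses $(x_i,m_i)$ and receives the payoff $U_i(x_i)-\Pi_i$. Given the other agents' messages, her strategy is *admissible* if $x_i$ fits the resulting budgets (2).

**Definition 2 (GNE).** A GNE is a profile of admissible strategies at which no agent can increase her payoff by switching alone to another admissible strategy.

### B. Key Ideas Behind the Proof

Call $s=(s_{i,n})$ a *split* if $\sum_{i\in\mathcal I_n}s_{i,n}=c_n$ for every $n$. We need three facts about (2).

- **(B1)** *The assigned budgets always form a split.* This follows by summing (2) over $i\in\mathcal I_n$.
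- **(B2)** *An agent can obtain her part of any split $s$ by changing only her own budget proposals.* If $|\mathcal I_n|\ge2$, then $t_{i,n}$ is affine in $\tau_{i,n}$ with slope $1-1/|\mathcal I_n|\neq0$. If $|\mathcal I_n|=1$, then $t_{i,n}=c_n=s_{i,n}$.
- **(B3)** *A feasible $x$ fits the budgets produced by the proposals $\tau_{i,n}=h_{i,n}(x_i)$.* Indeed, these proposals give $h_{i,n}(x_i)-t_{i,n}=e_n(x)/|\mathcal I_n|\trianglelefteq_n0$.

These facts suffice for efficiency. For existence we also need prices at which no change of actions gains more than it costs.

**Lemma 1 (Supporting Prices).** *Let Assumptions 1 and 2 hold, and let $x^o$ solve (1). There is $\lambda\in\mathbb R^N$, with $\lambda_n\ge0$ for every inequality constraint $n$, such that*
$$
U(x)-U(x^o)\le\sum_{n\in\mathcal N}\lambda_ne_n(x),\qquad\forall x\in\mathcal X. \tag{4}
$$

*Proof:* See Appendix A. ∎

### C. GNE Analysis

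**Theorem 1 (Existence, Efficiency, and Full Implementation).**

*(a) The action profile of every GNE solves the DeNUM Problem (E1).*

*(b) Under Assumptions 1 and 2, the DeNUM Problem has an optimal solution, and every optimal solution is the action profile of a GNE. In particular, a GNE exists.*

*Proof:* See Appendix B. ∎

This contains [1, Theorem 1]. Intuitively, a better feasible allocation would give some agent a gain larger than her extra payment, because the extra payments sum to zero. By (B2), she could collect that gain on her own. Conversely, (4) bounds the gain from any deviation by its cost.

The next result recovers [1, Proposition 2 and Theorem 2]. Its sign condition is Assumption 5 of [1].

**Corollary 1 (Budget Balance and Individual Rationality).** *Every GNE satisfies (E3). If $0\trianglelefteq_nc_n$ for all $n$, then every GNE also satisfies (E2).*

*Proof:* See Appendix C. ∎

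**Remark 1.** The existence sentence of [1, Theorem 1] does not repeat that paper's standing assumptions, but it must be read under them. In particular, Slater's condition cannot be omitted. Take two agents with $\mathcal X_i=[0,1]$ and $U_i(x_i)=x_i-x_i^2$, and the constraint $x_1^2+x_2^2\le0$. At a GNE, both actions and both budgets would be zero. Whatever price $p$ she faces, an agent could buy the budget $\varepsilon^2$ and play $\varepsilon$. This gains $\varepsilon-(1+p)\varepsilon^2>0$ for small $\varepsilon>0$, so no GNE exists.

## VI. Conclusions

We proved the implementation theorem of Zhang and Huang from first principles. Efficiency is a consequence of the budget and tax rules alone. Convexity and Slater's condition serve only to construct prices, while continuity and compactness serve only to guarantee an optimal solution. Differentiability and strict concavity play no role.

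## Appendix: Proofs

### A. Proof of Lemma 1

Number the constraints so that the inequalities come first. For $0\le n\le N$, let
$$
F_n=\{x\in\mathcal X:\ e_k(x)\trianglelefteq_k0\ \text{ for all }k>n\}.
$$
Each $F_n$ is convex and contains $\tilde x$. We choose $\lambda_1,\lambda_2,\dots$ in turn, with the required signs, so that
$$
\ell_n(x)=U(x^o)-U(x)+\sum_{k\le n}\lambda_ke_k(x)
$$
is nonnegative on $F_n$. The signs make $\ell_n$ convex. The case $n=0$ is the optimality of $x^o$, and the case $n=N$ is (4).

Suppose that $\ell=\ell_{n-1}$ is nonnegative on $F_{n-1}$, and write $e=e_n$. Given $x,y\in F_n$ with $e(x)<0<e(y)$, take $\theta\in(0,1)$ with $\theta|e(x)|=(1-\theta)e(y)$. The point $\theta x+(1-\theta)y$ satisfies constraint $n$, since $e$ is convex, and affine in the equality case. It thus lies in $F_{n-1}$, and the convexity of $\ell$ gives $\theta\ell(x)+(1-\theta)\ell(y)\ge0$. Dividing by $\theta|e(x)|$, we obtain
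$$
\frac{\ell(x)}{|e(x)|}\ \ge\ -\frac{\ell(y)}{e(y)}. \tag{5}
$$
We take as the price the infimal loss per unit saved:
$$
\lambda_n=\inf\left\{\frac{\ell(x)}{|e(x)|}:\ x\in F_n,\ e(x)<0\right\}. \tag{6}
$$
If this number is finite, then $\ell+\lambda_ne\ge0$ on $F_n$. This holds by (6) where $e<0$, by (5) where $e>0$, and by the induction hypothesis where $e=0$. It remains to check finiteness and sign.

*1) Constraint $n$ is an inequality.* The points $x$ in (6) include $\tilde x$ and all lie in $F_{n-1}$. Hence $0\le\lambda_n<\infty$.

*2) Constraint $n$ is an equality.* If $e$ vanishes on $F_n$, then $F_n=F_{n-1}$, and we take $\lambda_n=0$ in place of (6). Otherwise, pick $x\in F_n$ with $e(x)\ne0$. By the relative interior condition, $z=\tilde x+\varepsilon(\tilde x-x)$ lies in $\mathcal X$ for small $\varepsilon>0$. Every constraint $k\ge n$ is an affine equality, so $e_k(z)=-\varepsilon e_k(x)$. Hence $z\in F_n$, and $e$ takes both signs on $F_n$. The set in (6) is therefore nonempty, and (5) bounds it below. ∎

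### B. Proof of Theorem 1

*1) Efficiency.* Let $(x^*,m^*)$ be a GNE with budgets $t^*$. The profile $x^*$ fits the split $t^*$, so summing over each $\mathcal I_n$ shows that $x^*$ is feasible.

If $|\mathcal I_n|\ge2$, the proposal $p_{i,n}$ affects agent $i$ only through her penalty in (3), so it must equal her successor's proposal. Thus all proposals on constraint $n$ have a common value $p_n^*$. This is trivially true when $|\mathcal I_n|=1$ as well.

Let $x$ be any feasible profile. By (B1) and (B3), it fits some split $s$. By (B2), agent $i$ can keep her price proposals, obtain the budgets $s_{i,n}$, and play $x_i$. This deviation is not profitable, so
$$
U_i(x_i)-U_i(x_i^*)\le\sum_{n\in\mathcal N_i}p_n^*\,(s_{i,n}-t_{i,n}^*).
$$
Summing over $i$ gives $U(x)-U(x^*)\le\sum_np_n^*(c_n-c_n)=0$. This proves (a).

*2) Existence.* The feasible set is nonempty and compact, and $U$ is continuous, so (1) has an optimal solution. Let $x^o$ be any one, and take $\lambda$ from Lemma 1. Let each agent $i$ play $x_i^o$ and propose $p_{i,n}=\lambda_n$ and $\tau_{i,n}=h_{i,n}(x_i^o)$. By (B3), $x^o$ fits the resulting split $t^o$, so these strategies are admissible.

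Suppose agent $i$ switches to an admissible strategy with action $x_i$ and budgets $t_{i,n}$. Let $x$ be $x^o$ with $x_i^o$ replaced by $x_i$. For $n\notin\mathcal N_i$, we have $e_n(x)=e_n(x^o)\trianglelefteq_n0$. For $n\in\mathcal N_i$, the other agents' actions still fit the old split $t^o$, so
$$
e_n(x)\ \trianglelefteq_n\ t_{i,n}+\sum_{j\in\mathcal I_n\setminus\{i\}}t^o_{j,n}-c_n\ =\ t_{i,n}-t^o_{i,n}.
$$
By (4) and the signs of the prices,
$$
U_i(x_i)-U_i(x_i^o)\le\sum_{n\in\mathcal N}\lambda_ne_n(x)\le\sum_{n\in\mathcal N_i}\lambda_n\,(t_{i,n}-t^o_{i,n}).
$$
The change in her tax is at least the last sum. Indeed, if $|\mathcal I_n|\ge2$, she still pays her successor's price $\lambda_n$, and her penalty was zero before the switch. If $|\mathcal I_n|=1$, her tax on constraint $n$ is always zero and $t_{i,n}=t^o_{i,n}$. Hence no deviation is profitable, which proves (b). ∎

### C. Proof of Corollary 1

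At a GNE the price proposals agree, so $\Pi_i=\sum_{n\in\mathcal N_i}p_n^*(t^*_{i,n}-c_n/|\mathcal I_n|)$. These taxes sum to zero by (B1).

By (B2), agent $i$ can keep her price proposals and obtain the equal shares $c_n/|\mathcal I_n|$, at which her tax is zero. If $0\trianglelefteq_nc_n$ for all $n$, then every action $x_i$ available outside the mechanism fits these shares. Her equilibrium payoff is therefore at least $U_i(x_i)$. ∎
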